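\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ATT}{\texttt{ATT1}}

\title{A Short Proof that Anchored Top-Two Sampling\\ is Optimal in Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of identifying, with error probability at most $\delta$, the unique stable matching of a market in which one side learns its preferences from noisy rewards. Pagare, Bandyopadhyay and Juneja showed that their anchored top-two algorithm \ATT{} attains the optimal sample complexity $T^\star(\mu)\log(1/\delta)$ as $\delta\to0$. Their proof shows that the sampling proportions converge, and it rests on a long earlier analysis of best-arm identification. We prove the same theorem, in expectation and almost surely, without studying convergence of the proportions. Monotonicity and homogeneity imply that, until the algorithm stops, no player--arm pair gets appreciably more samples than the lower-bound program assigns to it. Adding these bounds over the pairs gives the result.
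\end{abstract}

\section{Introduction}
A platform that matches workers to firms often has to learn their preferences by trying out matches. Trials are costly, so it would like to certify a stable matching after as few of them as possible. Pagare, Bandyopadhyay and Juneja \cite{PBJ} determined the cost of this task when one side knows its preferences and the stable matching is unique. Their main theorem \cite[Theorem 8]{PBJ} says that a top-two algorithm, \ATT, meets the information-theoretic lower bound, constant included. The algorithm only compares some indexes and reads the sign of an \emph{anchor function}, but its analysis is long. This raises the question: \textit{can optimality be read directly from the comparisons that the algorithm makes?}

\textit{Pure exploration problem}: For best-arm identification, Garivier and Kaufmann \cite{GK} found the optimal constant and the balance equations for the optimal allocation. Equations of this form go back to Glynn and Juneja \cite{GJ}. Top-two rules, introduced by Russo \cite{Russo}, sample a leader with a fixed probability and a challenger otherwise. Rules that adapt this choice were studied by Chen and Ryzhov \cite{CR}, by Qin and You \cite{QY}, and by Bandyopadhyay, Juneja and Agrawal \cite{BJA}, whose anchored rule \texttt{AT2} is essentially \ATT{} with one player.

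\textit{Matching bandit problem}: Learning in matching markets has been studied both for regret \cite{LMJ} and for identification \cite{PBJ,AGD}. The only earlier proof of optimality of \ATT{} that we know is the one in \cite{PBJ}. From \cite{BJA} it imports, for each player, linear growth of the counts, convergence of the anchor to zero, equalization of the indexes, and convergence of the proportions through the implicit function theorem. It then proves linear growth, a bound on return times, equalization and convergence across the players. None of these steps occurs below.

\textit{Over-sampling arguments}: We borrow two ideas from the analysis of top-two rules with a fixed leader probability. One is that a challenger which has exceeded its target is not selected \cite{Russo,JDBHK}. The other is to examine the last time an arm was sampled, as Jourdan and Degenne \cite{JD} do following \cite{LGC}. In those top-two analyses, and in the recent sharp bounds of \cite{ND}, the leader's share is set by design. For \ATT{} that share depends on the challengers' counts, which in turn depend on it. Our observation is that the sign of the anchor breaks this circle. In exactly the rounds where a challenger is chosen, it supplies the lower bound on the leader's count that the over-sampling argument needs.

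The \textbf{contributions} of this note are the following.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{A one-round comparison:} A challenger is sampled only when its normalized count is at most about the minimum index. A leader is sampled only when its normalized count is at most about that of one of its challengers (Proposition~\ref{prop:compare}).
\item \textbf{Asymptotic optimality:} These two facts bound the stopping time on every sample path. This gives the theorem of \cite{PBJ} for the same algorithm, the same instances and every exploration parameter (Theorem~\ref{thm:main}).
\end{itemize}

\textit{Roadmap}: Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:one} describes the algorithm, explains the idea with known means, and states the results. Section~\ref{sec:conc} concludes, and the appendix contains the proofs. Beyond textbook facts we use one outside result, a deviation inequality of Kaufmann and Koolen \cite{KK}. As in \cite{PBJ}, it serves only to calibrate the stopping threshold.

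\textit{Limitations}: We do not rederive the fluid equations or the convergence rates of \cite{PBJ}, which are not part of the theorem, and we do not treat two-sided learning. Also, \cite{PBJ} writes its stopping threshold in a full form and in a shortened form. We prove the sample complexity bounds for both. We prove $\delta$-correctness for the full form, as \cite{PBJ} does; for the shortened form it is false (Appendix~\ref{app:short}).

\section{Preliminaries}\label{sec:prelim}
There are $M$ players, indexed by $i$, and $K\ge\max\{M,2\}$ arms, indexed by $k$. A matching is an injection $m$ from players to arms, and $\mathcal M$ is the set of matchings. Each arm has a known strict ranking of the players. Player $i$ prefers arms with a larger unknown mean $\mu^{(i)}_k$. Given a matching $m$, we call $m(i)$ the \emph{leader} of player $i$. Its \emph{challengers} are the arms in
\[
\cE^{(i)}_m=\{k:\ k\text{ is unmatched, or }k\text{ prefers }i\text{ to }m^{-1}(k)\}.
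\]
A pair $(i,k)$ \emph{blocks} $m$ if $k\in\cE^{(i)}_m$ and $\mu^{(i)}_k>\mu^{(i)}_{m(i)}$. A matching with no blocking pair is \emph{stable}. The arm-proposing and player-proposing deferred acceptance procedures, $\texttt{DA}_{\texttt{Arm}}$ and $\texttt{DA}_{\texttt{Player}}$, return stable matchings however ties are broken \cite{GS}.

Let $\mathcal S_1$ be the set of instances $\mu$ with exactly one stable matching, denoted from now on by $m$. For $\mu\in\mathcal S_1$,
\begin{equation}\label{eq:gap}
\mu^{(i)}_{m(i)}>\mu^{(i)}_k\qquad\text{for all }i\text{ and all }k\in\cE^{(i)}_m .
\end{equation}
Indeed, if equality held, breaking that tie in favor of $k$ and running deferred acceptance would give a second stable matching.

Rewards are independent and come from a regular one-parameter exponential family with densities $\exp(\theta x-b(\theta))$. Its means fill an open interval $I$, and $\theta_v$ is the parameter with mean $v$. The Kullback--Leibler divergence $D(u,v)$ between the members with means $u$ and $v$ is smooth on $I^2$, and
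\begin{equation}\label{eq:kl}
D(u,u)=0,\qquad \partial_vD(u,v)=(v-u)/b''(\theta_v).
\end{equation}
Thus $D(u,v)$ strictly increases as $v$ moves away from $u$. As usual, $D$ is extended by continuity to empirical means $u$ at an endpoint of $I$, and \eqref{eq:kl} still holds.

In each round the learner selects one pair $(i,k)$ and observes one reward with mean $\mu^{(i)}_k$. After $n$ rounds this pair has count $N^{(i)}_k(n)$ and empirical mean $\hat\mu^{(i)}_k(n)$. We put $N^{(i)}=\sum_kN^{(i)}_k$. At a stopping time $\tau_\delta$ the learner announces a matching.

\begin{definition}
An algorithm is $\delta$-correct if, on every instance, the probability that it stops and announces an unstable matching is at most $\delta$.
\end{definition}

\section{One-sided Learning}\label{sec:one}
Fix $\mu\in\mathcal S_1$. When a player $i$ is fixed, we drop the superscript $(i)$, write $0$ for its leader, and write $\cE$ for its set of challengers. For means $\nu$ and an allocation $t$, the \emph{index} of $k\in\cE$ and the \emph{anchor} of the player are
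\[
C_k(\nu;t_0,t_k)=\inf_{x\in I}\bigl\{t_0D(\nu_0,x)+t_kD(\nu_k,x)\bigr\},
\qquad
g(\nu;t_0,t_\cE)=\sum_{k\in\cE}\frac{D(\nu_0,x_k)}{D(\nu_k,x_k)}-1 .
\]
Here $t_\cE=(t_k)_{k\in\cE}$, and $x_k=(t_0\nu_0+t_k\nu_k)/(t_0+t_k)$ is the minimizing point, by \eqref{eq:kl}.

Suppose that the means lie in $I$, that $\nu_0>\nu_k$ for $k\in\cE$, and that the allocations are positive. Both functions are then smooth. Since $x_k$ is a stationary point,
\begin{equation}\label{eq:grad}
\partial C_k/\partial t_0=D(\nu_0,x_k)>0,\qquad \partial C_k/\partial t_k=D(\nu_k,x_k)>0 .
\end{equation}
Moreover, $x_k$ moves from $\nu_0$ towards $\nu_k$ as $t_k/t_0$ grows. This gives the two properties on which the proof rests.
\begin{itemize}[leftmargin=3em,nosep]
\item[(P1)] $C_k$ is homogeneous of degree one in $(t_0,t_k)$ and strictly increasing in each of them.
\item[(P2)] $g$ depends on $t$ only through the ratios $t_k/t_0$ and is strictly increasing in each ratio.
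\end{itemize}

The characteristic time is defined by $T^\star(\mu)^{-1}=\max_w\min_i\min_{k\in\cE^{(i)}_m}C^{(i)}_k(\mu;w^{(i)}_{m(i)},w^{(i)}_k)$, where $w$ ranges over probability vectors on the pairs. Throughout, an empty minimum is $+\infty$. By homogeneity, $T^\star(\mu)$ is the value of the program
\[
\texttt{LO1}:\qquad \min_{t\ge0}\ \sum_{i,k}t^{(i)}_k
\quad\text{subject to}\quad
C^{(i)}_k\bigl(\mu;t^{(i)}_{m(i)},t^{(i)}_k\bigr)\ge1\ \text{ for all }i\text{ and }k\in\cE^{(i)}_m .
\]
Every $\delta$-correct algorithm has $\liminf_{\delta\to0}\E_\mu[\tau_\delta]/\log(1/\delta)\ge T^\star(\mu)$ \cite[Theorem 2]{PBJ}. This explains the word ``optimal'' and is not used in our proofs. We do use the standard first-order conditions \cite{GK,PBJ}, which we prove in Appendix~\ref{app:lb}. Uniqueness of the solution is not needed.

\begin{lemma}[First-order conditions]\label{lem:foc}
\texttt{LO1} has a solution $t^\star$. For every player with $\cE\ne\emptyset$, the entries $t^\star_0$ and $t^\star_k$, $k\in\cE$, are positive, and
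\[
C_k(\mu;t^\star_0,t^\star_k)=1\quad(k\in\cE),\qquad g(\mu;t^\star_0,t^\star_\cE)=0 .
\]
\end{lemma}

\paragraph{Anchored-Top-Two Algorithm}
We recall \ATT{} from \cite[Section 3]{PBJ}. It has a parameter $\gamma\in(0,1)$. After $n$ rounds it selects the next pair as follows.
\begin{enumerate}[leftmargin=*,nosep]
\item Compute $\hat m=\texttt{DA}_{\texttt{Arm}}(\hat\mu(n))$. Using the leaders and challengers of $\hat m$, evaluate the indexes and anchors at means $\hat\mu(n)$ and allocation $N(n)$. Let $Z(n)$ be the smallest index in the whole market.
\item \emph{Player.} If $\min_iN^{(i)}<n^\gamma$, take a least-sampled player $i$. Otherwise take a player $i$ whose smallest index is $Z(n)$.
\item \emph{Arm.} If $\min_kN^{(i)}_k<(N^{(i)})^\gamma$, take a least-sampled arm of player $i$. Otherwise take the leader of $i$ if its anchor is positive, and a challenger of $i$ with the smallest index if it is not.
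\end{enumerate}
A round is \emph{forced} if the first alternative applies in step 2 or in step 3.

\paragraph{Stopping Rule}
The algorithm stops and announces $\hat m$ at the first $n$ at which every pair has been sampled, $\texttt{DA}_{\texttt{Arm}}$ and $\texttt{DA}_{\texttt{Player}}$ agree on $\hat\mu(n)$, and $Z(n)>\beta(n,\delta)$. The threshold, from \cite[Appendix D]{PBJ}, is
\begin{equation}\label{eq:beta}
\beta(n,\delta)=\ell_\delta+3MK\log(1+\log n),\qquad
\ell_\delta=MK\,\mathcal T\!\left(\frac{\log((|\mathcal M|-1)/\delta)}{MK}\right).
\end{equation}
Here $\mathcal T$ is the calibration function recalled in Appendix~\ref{app:stop}. It satisfies $\mathcal T(x)/x\to1$ as $x\to\infty$, so $\ell_\delta/\log(1/\delta)\to1$ as $\delta\to0$.

\paragraph{Remarks}
(1) Ties, and choices that refer to an undefined quantity (an empty sample, a ratio $0/0$, an empty set of challengers), may be settled by any rule that does not depend on $\delta$. We let the sampling run forever, so that all the $\tau_\delta$ are defined on one trajectory.
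(2) The main text of \cite{PBJ} shortens \eqref{eq:beta} by writing $x$ for $\mathcal T(x)$. Our bounds on $\tau_\delta$ use only $\ell_\delta>0$ and $\ell_\delta/\log(1/\delta)\to1$, so they cover that form too.

\paragraph{Dynamics with Known Means}
The idea is easiest to see when $\hat\mu=\mu$. Fix a player, normalize its counts as $u_k=N_k/t^\star_k$, and let $z$ be its smallest index. By Lemma~\ref{lem:foc}, when all the normalized counts share a common value, every index equals that value and the anchor is zero.

If $g\le0$, then (P2) gives a challenger $j$ with $u_j\le u_0$, so $z\le C_j\le u_0$ by (P1). The selected challenger $k$ must then have $u_k\le z$, since otherwise its index would exceed $z$. If $g>0$, then (P2) gives a challenger $k$ with $u_0<u_k$.

So the minimum index caps the challengers, and the challengers cap the leader. Until the algorithm stops, the threshold caps the minimum index. Apart from forced rounds, each pair therefore gets at most about $t^\star_k\beta$ samples, and these numbers add up to $T^\star(\mu)\beta$.

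\paragraph{Theoretical Guarantees}
The comparison above survives a small error in the means, uniformly over all allocations.

\begin{proposition}[One-round comparison]\label{prop:compare}
For every $\eps>0$ there is a neighborhood $U\subset I^{M\times K}$ of $\mu$ such that the following holds for all $\nu\in U$. The only stable matching of $\nu$ is $m$, and for every player with $\cE\neq\emptyset$ and every allocation $N$ with positive entries:
\begin{enumerate}[label=(\alph*),nosep]
\item if $g(\nu;N_0,N_\cE)\le0$ and $k$ attains $z=\min_{j\in\cE}C_j(\nu;N_0,N_j)$, then $N_k/t^\star_k<(1+\eps)z$;
\item if $g(\nu;N_0,N_\cE)>0$, then $N_0/t^\star_0<(1+\eps)\max_{k\in\cE}N_k/t^\star_k$.
\end{enumerate}
\end{proposition}

Forced exploration brings the empirical means into $U$ and keeps them there.

\begin{lemma}[Exploration]\label{lem:explore}
For a neighborhood $U$ of $\mu$, let $T_U$ be the least $n$ such that every pair has been sampled by time $n$ and $\hat\mu(s)\in U$ for all $s\ge n$. Then $\E_\mu[T_U]<\infty$.
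\end{lemma}

Applying Proposition~\ref{prop:compare} at the last sample of each pair now yields the theorem.

\begin{theorem}[Asymptotic optimality; Theorem 8 of \cite{PBJ}]\label{thm:main}
For every $\gamma\in(0,1)$, \ATT{} is $\delta$-correct, and for every $\mu\in\mathcal S_1$,
\[
\limsup_{\delta\to0}\frac{\E_\mu[\tau_\delta]}{\log(1/\delta)}\le T^\star(\mu)
\qquad\text{and}\qquad
\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le T^\star(\mu)\quad\Prob_\mu\text{-almost surely.}
\]
\end{theorem}

\section{Conclusion}\label{sec:conc}
Optimality of \ATT{} follows from an upper bound on each count, obtained from a single round of the algorithm. The players need no synchronization, because one stopping threshold caps all of them. With one player, the same argument gives a short proof of the asymptotic optimality of \texttt{AT2} \cite{BJA}. In two-sided learning an index can involve two leaders and (P2) can fail, so that setting needs a further idea.

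\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Outline}
\begin{itemize}[leftmargin=*,nosep]
\item Appendix~\ref{app:lb} proves the first-order conditions.
\item Appendix~\ref{app:stop} proves $\delta$-correctness.
\item Appendix~\ref{app:main} proves Proposition~\ref{prop:compare}, Lemma~\ref{lem:explore} and the two bounds of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:short} shows that the threshold cannot be shortened. It is not part of the proof of Theorem~\ref{thm:main}.
\end{itemize}

\section{Lower Bound}\label{app:lb}
\begin{proof}[Proof of Lemma~\ref{lem:foc}]
The feasible set of \texttt{LO1} is an intersection of closed half-spaces, and it is nonempty by \eqref{eq:gap} and homogeneity. The objective has compact sublevel sets on $t\ge0$, so a solution $t^\star$ exists.

Fix a player with $\cE\ne\emptyset$. Since $C_k$ vanishes when $t_0=0$ or $t_k=0$, the stated entries are positive. The variable $t_k$ occurs in only one constraint, so that constraint is tight; otherwise $t_k^\star$ could be lowered. For the same reason, and by \eqref{eq:grad}, the gradients of the constraints are linearly independent. Hence there are Lagrange multipliers $\alpha_k$ with
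\[
1=\alpha_kD(\mu_k,x_k)\quad(k\in\cE),\qquad 1=\sum_{k\in\cE}\alpha_kD(\mu_0,x_k).
\]
Eliminating the $\alpha_k$ gives $g=0$.
\end{proof}

\section{Stopping Rule}\label{app:stop}
We use the following form of \cite[Theorem 7]{KK}. There is an explicit positive function $\mathcal T$, called $\mathcal C_{\exp}$ there, with $\mathcal T(x)/x\to1$ as $x\to\infty$ and with the following property. For $q$ reward distributions from a one-parameter exponential family, any adaptive sampling rule and any $x>0$,
\begin{equation}\label{eq:kk}
\Prob_\mu\Bigl(\exists n:\ \sum_{a=1}^q\bigl[N_a(n)D(\hat\mu_a(n),\mu_a)-3\log(1+\log N_a(n))\bigr]\ge q\,\mathcal T(x/q)\Bigr)\le e^{-x},
\end{equation}
where $n$ ranges over the times at which all counts are positive.

\begin{proof}[Proof of $\delta$-correctness]
This is the usual likelihood-ratio argument \cite{GK,KK}. Suppose that the algorithm stops at time $n$ and that $(i,k)$ blocks the announced matching $\hat m$ under $\mu$. Fix this player and write $0$ for $\hat m(i)$. Then $\mu_0<\mu_k$. On the other hand $\hat\mu_0>\hat\mu_k$, since $\hat m$ is stable under $\hat\mu$ and the index of $k$ is positive.

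The segment from $(\hat\mu_0,\hat\mu_k)$ to $(\mu_0,\mu_k)$ therefore contains a point $(y,y)$ with $y\in I$. The number $y$ lies between $\hat\mu_0$ and $\mu_0$, and also between $\hat\mu_k$ and $\mu_k$. By \eqref{eq:kl},
\[
\beta(n,\delta)<Z(n)\le N_0D(\hat\mu_0,y)+N_kD(\hat\mu_k,y)\le N_0D(\hat\mu_0,\mu_0)+N_kD(\hat\mu_k,\mu_k).
\]
Divergences are nonnegative and all counts are at most $n$. So the event in \eqref{eq:kk} occurs with $q=MK$ and $x=\log((|\mathcal M|-1)/\delta)$, and its probability is at most $\delta$.
\end{proof}

\section{Sample Complexity of One-sided Learning}\label{app:main}
\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Take $U$ so small that every strict inequality between entries of $\mu$ also holds for each $\nu\in U$. A pair that blocks a matching under $\mu$ then blocks it under $\nu$. So $m$ is the only stable matching of $\nu$. Also \eqref{eq:gap} holds for $\nu$, and hence so do (P1) and (P2).

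Fix a player with $\cE\neq\emptyset$. By Lemma~\ref{lem:foc} and (P1), $C_k(\mu;t^\star_0,(1+\eps)t^\star_k)>1$ for all $k\in\cE$. This remains true when $t_0^\star$ is replaced by a slightly smaller number $a>0$. By Lemma~\ref{lem:foc}, (P1) and (P2), the inequalities
\begin{align}
C_k(\nu;a,t^\star_k)&<1<C_k(\nu;a,(1+\eps)t^\star_k)\qquad(k\in\cE),\label{eq:testC}\\
g(\nu;(1+\eps)t^\star_0,t^\star_\cE)&<0<g(\nu;a,t^\star_\cE)\label{eq:testg}
\end{align}
then hold at $\nu=\mu$. Over all players, these are finitely many strict inequalities between continuous functions of $\nu$. Shrink $U$ so that they hold throughout $U$, and fix $\nu\in U$.

(a) Since $g(\nu;N_0,N_\cE)\le0<g(\nu;a,t^\star_\cE)$, property (P2) gives $j\in\cE$ with $N_j/N_0<t^\star_j/a$. By (P1) and \eqref{eq:testC},
\[
0<z\le C_j(\nu;N_0,N_j)\le\frac{N_0}{a}\,C_j(\nu;a,t^\star_j)<\frac{N_0}{a}.
\]
Thus $N_0>az$. If also $N_k\ge(1+\eps)t^\star_kz$, then (P1) and \eqref{eq:testC} would give the contradiction
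\[
z=C_k(\nu;N_0,N_k)\ge z\,C_k(\nu;a,(1+\eps)t^\star_k)>z .
\]

(b) Since $g(\nu;N_0,N_\cE)>0>g(\nu;(1+\eps)t^\star_0,t^\star_\cE)$, property (P2) gives $k\in\cE$ with $N_k/N_0>t^\star_k/((1+\eps)t^\star_0)$. This is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
The argument is standard for forced exploration; compare \cite{GK}. Consider any procedure with $q$ options which, after $r$ steps, is forced to pick a least-used option whenever the smallest count is below $r^\gamma$. Look at the last $\lfloor s/2\rfloor$ of its first $s$ steps. If one of them is not forced, all counts are at least $(s/2)^\gamma$. If all are forced, the smallest count rises at least once in every $q$ of them, so it reaches $\lfloor s/(2q)\rfloor$. Since $\gamma<1$, the smallest count is at least $(s/2)^\gamma$ in both cases, once $s$ exceeds a constant depending on $q$ and $\gamma$.

Apply this to the choice of players, and then to the choice of arms in the rounds given to one player. We obtain a deterministic $n_0$ such that
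\[
N^{(i)}_k(n)\ge\bigl((n/2)^\gamma/2\bigr)^\gamma\ge n^{\gamma^2}/4\qquad\text{for all pairs and all }n\ge n_0 .
\]
Choose $\eta>0$ so that $U$ contains the sup-norm ball of radius $\eta$ about $\mu$. Regard the successive rewards of each pair as drawn in advance. By Chernoff's bound there is $\kappa>0$ such that, for each pair and each $r$, the average of the first $r$ rewards is at distance at least $\eta$ from its mean with probability at most $2e^{-\kappa r}$. Hence, for $n\ge n_0$,
\[
\Prob_\mu(T_U>n)\le2MK\sum_{r\ge n^{\gamma^2}/4}e^{-\kappa r},
\]
which is summable in $n$.
\end{proof}

\begin{proof}[Proof of the two bounds in Theorem~\ref{thm:main}]
Fix $\eps\in(0,1)$ and take $U$ from Proposition~\ref{prop:compare}. Let $n$ be an integer with $1\le n\le\tau_\delta$, and put
\[
B=\beta(n,\delta),\qquad R=T_U+n^\gamma+1 .
\]
Consider a pair $(i,k)$ with $N^{(i)}_k(n)>R$. Let $s+1\le n$ be the last round up to $n$ in which it was sampled. Then
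\[
s\ge N^{(i)}(s)\ge N^{(i)}_k(s)=N^{(i)}_k(n)-1>T_U+n^\gamma .
\]
A forced round would have $N^{(i)}_k(s)<s^\gamma$, so this round was not forced. Also $s>T_U$, so $\hat\mu(s)\in U$ and both deferred acceptance procedures returned $m$. The algorithm did not stop at time $s$, and therefore $Z(s)\le\beta(s,\delta)\le B$. Thus at time $s$ the smallest index of player $i$ was at most $B$, and $k$ was chosen by the sign of the anchor.

If $k\ne m(i)$, Proposition~\ref{prop:compare}(a) gives $N^{(i)}_k(n)\le(1+\eps)t^{\star(i)}_kB+1$. Including the pairs whose count is at most $R$, we conclude that
\begin{equation}\label{eq:chall}
N^{(i)}_k(n)\le(1+\eps)\,t^{\star(i)}_kB+R\qquad\text{for all }i\text{ and all }k\ne m(i).
\end{equation}
If $k=m(i)$, we use Proposition~\ref{prop:compare}(b), then $N(s)\le N(n)$, and then \eqref{eq:chall}:
\[
N^{(i)}_{m(i)}(n)\le1+(1+\eps)\,t^{\star(i)}_{m(i)}\max_{j\in\cE^{(i)}_m}\frac{N^{(i)}_j(n)}{t^{\star(i)}_j}
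\le(1+\eps)^2\,t^{\star(i)}_{m(i)}B+cR,
\]
where $c\ge1$ depends only on $t^\star$. So every pair satisfies $N^{(i)}_k(n)\le(1+\eps)^2t^{\star(i)}_kB+cR$. Summing over the pairs gives
\[
n\le(1+\eps)^2\,T^\star(\mu)\bigl[\ell_\delta+3MK\log(1+\log n)\bigr]+cMK\,(T_U+n^\gamma+1).
\]
Apart from those containing $\ell_\delta$ or $T_U$, the terms on the right are $o(n)$. Their sum is thus at most $\eps n+c'$, for a deterministic $c'$ independent of $n$ and $\delta$. Since $n\le\tau_\delta$ was arbitrary,
\begin{equation}\label{eq:path}
(1-\eps)\,\tau_\delta\le(1+\eps)^2\,T^\star(\mu)\,\ell_\delta+cMK\,T_U+c'\qquad\text{for all }\delta\in(0,1).
\end{equation}
The variable $T_U$ does not depend on $\delta$, and it is integrable by Lemma~\ref{lem:explore}. Divide \eqref{eq:path}, or its expectation, by $\log(1/\delta)$ and let $\delta\to0$. Both upper limits are at most $(1+\eps)^2T^\star(\mu)/(1-\eps)$, the pathwise one almost surely. Letting $\eps\to0$ along a sequence finishes the proof.
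\end{proof}

\section{The Shortened Threshold}\label{app:short}
This appendix explains why $\delta$-correctness has to be stated for \eqref{eq:beta}. Take $M=1$, $K=2$ and Gaussian rewards of unit variance. With $L=\log(1/\delta)$, writing $x$ for $\mathcal T(x)$ gives the threshold $\beta_0(n)=L+6\log(1+\log n)$.

\begin{proposition}
For every sufficiently small $\delta$ there is an instance in $\mathcal S_1$ on which \ATT{} with threshold $\beta_0$ errs with probability greater than $\delta$.
\end{proposition}

\begin{proof}
Here the anchor equals $(N_k/N_0)^2-1$, so whenever the two counts differ the algorithm takes the less-sampled arm. Both counts therefore equal $s$ at time $2s$. Let $\xi_r$ be the difference between the $r$th rewards of the two arms, divided by $\sqrt2$. These variables are independent $\mathcal N(\lambda,1)$ with $\lambda=(\mu_1-\mu_2)/\sqrt2$; call their law $P_\lambda$. With $S_s=\xi_1+\dots+\xi_s$ we have $Z(2s)=S_s^2/(2s)$. Let $\sigma$ be the first $s$ with $S_s^2/(2s)>\beta_0(2s)$, so that $\tau_\delta\le2\sigma$.

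Let $\lambda\in[1,2]$ and let $L$ be large. By a union bound, with $P_\lambda$-probability at least $1-12/L$,
\[
|\xi_s-\lambda|\le2\sqrt{\log L}\quad\text{and}\quad|S_s-\lambda s|\le2\sqrt{s\log L}\qquad\text{for all }s\le3L .
\]
In this range $L\le\beta_0(2s)\le L+O(\log\log L)$, so these inequalities imply $L/4<\sigma\le3L$. They also give $|S_\sigma|\le|S_{\sigma-1}|+|\xi_\sigma|\le\sqrt{2\sigma\beta_0(2\sigma)}+O(\sqrt{\log L})$. For an absolute constant $c$, they therefore imply the event
\[
G=\bigl\{L/4<\sigma\le3L,\ \ S_\sigma^2/(2\sigma)\le L+c\sqrt{\log L}\bigr\}.
\]

Now use the Gaussian mixture of Robbins \cite{Robbins}. Let $Q$ be the average of $P_\lambda$ over $\lambda\sim\mathcal N(0,1)$. The interval $[1,2]$ has Gaussian measure above $0.13$, so $Q(G)\ge1/10$ for large $L$. On the first $s$ variables,
\[
\frac{dQ}{dP_0}=\frac1{\sqrt{1+s}}\exp\Bigl(\frac{S_s^2}{2(1+s)}\Bigr)\le\frac1{\sqrt s}\exp\Bigl(\frac{S_s^2}{2s}\Bigr).
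\]
Summing over the values of $\sigma$, we get, for large $L$,
\[
P_0(G)\ge\frac{\sqrt L}{20}\,e^{-c\sqrt{\log L}}\,\delta>2\delta .
\]
So when the two means are equal, one of the arms is announced within $6L$ rounds with probability greater than $\delta$. This event involves a bounded number of rewards, so its probability is continuous in the means. Raising the mean of the other arm slightly gives the required instance.
\end{proof}

\end{document}
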